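# On the Landscape of Randomly Pruned Linear Networks: Sharp Density Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A dense linear network without a bottleneck has no spurious local minimum, while small examples show that pruning can create one. We ask how much random pruning it takes. Consider a network with $L$ layers, $m$ inputs, $n\le m$ outputs and hidden width $d\ge m$, and keep each weight independently with probability $p$. Assume that $L$ is fixed, $d\to\infty$ and $p^3d\gg\log d$. For $L\ge3$ and $n\ll m\ll d$, we prove a sharp threshold at
$$p=\frac1d\sqrt{\frac{mn}{L-2}}.$$
Above it, with high probability, every local minimum is global, simultaneously for all convex $C^2$ losses. Below it, with high probability, every data matrix of full column rank admits a target for which the squared loss has a spurious local minimum. The sharp threshold is $\min\{m/d,\sqrt{n/d}\}$ when $L=2$ and $n\ll m$, and it is $n/d$ when $L\ge3$ and $m\sim n\ll d$. In particular, for $n\ll m\ll d$, depth removes spurious local minima.

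## 1 Introduction

Removing weights at random before training is the simplest way to obtain a sparse network, and it is often competitive with carefully designed pruning (Liu et al., 2022). At high sparsity, however, training with a fixed mask can stall at poor solutions (Evci et al., 2019). One would like to know at which density the landscape changes.

Linear networks isolate the effect of the mask, because their dense versions are well understood: if no hidden layer is a bottleneck, every local minimum is global for every differentiable convex loss (Laurent & von Brecht, 2018). Anonymous (2020) showed that sparsity can destroy this property, with an example having eight weights, and proved positive results for scalar outputs and for disjoint filters on orthogonal data. These results do not say what happens for a typical large mask with many outputs.

We answer this question for independent random pruning. Throughout, the depth $L$ is fixed, the dimensions satisfy $n\le m\le d$, and the density satisfies $p^3d\gg\log d$. Our contributions are as follows.

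- We prove the following sharp thresholds for the disappearance of spurious local minima. Above a threshold, one mask is good for all data and all convex $C^2$ losses at once. Below it, the squared loss fails for suitable targets.

| Depth | Shape | Critical average degree $pd$ |
|---|---|---|
| $L=2$ | $n\ll m$ | $\min\{m,\sqrt{nd}\}$ |
| $L\ge3$ | $n\ll m\ll d$ | $\sqrt{mn/(L-2)}$ |
| $L\ge3$ | $m\sim n\ll d$ | $n$ |

- For $L\ge3$ and all shapes $n\le m\le d$, we show that spurious local minima are absent when $pd\gg\sqrt{mn}$ and present when $pd\ll\sqrt{mn}$. The main positive theorem is deterministic and uses only degrees and numbers of common neighbours.

For example, let $(n,m,d)=(N^9,N^{11},N^{13})$. Density $2N^{-4}$ already allows the network to represent every linear map. Spurious local minima nevertheless persist up to density $N^{-2}$ with two layers, and up to $N^{-3}/\sqrt{L-2}$ with $L\ge3$ layers. So, unlike in the dense case, full expressivity does not imply a benign landscape, and depth changes the answer.

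The deep threshold has a simple interpretation. An output has about $pd$ in-neighbours. Join them to the inputs by disjoint paths. About $(L-2)(pd)^2$ other edges enter this bundle of paths. If there are fewer than $mn$ of them, the entries of the end-to-end matrix can hold all their weights at zero, and this creates a trap. Our main work is to show that, once this count exceeds $mn$, no spurious local minimum of any kind remains.

Section 2 gives the basic tools and treats shallow networks. Section 3 constructs bad local minima. Section 4 treats deep networks. Two lemmas are proved in the Appendix.

### 1.1 Related Work

**Dense linear networks.** The absence of spurious local minima for the squared loss goes back to Baldi & Hornik (1989), Kawaguchi (2016) and Lu & Kawaguchi (2017). Laurent & von Brecht (2018) treat general differentiable convex losses. We borrow their idea of perturbing a local minimizer without changing the product of its layers. Trager et al. (2020) separate the effect of the parametrization from that of the function space. Zhang (2019) shows that depth creates no more spurious local minima than two layers have.

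**Sparse networks.** The closest works are Anonymous (2020), Lin et al. (2020) and Le et al. (2023). Lin et al. exclude spurious valleys when each filter pattern is repeated sufficiently often, when the filters see orthogonal data, or when the output is scalar. Le et al. study two factors with fixed supports. Their positive results require the rank-one supports to be equal or disjoint outside fully parametrized blocks. These structural conditions do not cover the random masks considered here. Our traps enlarge the mechanism in Theorem 5 of Anonymous (2020), where a residual entry can be reached only through two weights that are both held at zero. Gadhikar et al. (2023) prove expressivity results for random masks, which do not address local minima.

## 2 Landscape of Shallow Randomly Pruned Networks

### 2.1 Preliminaries and Notation

The network has layers of nodes $V_0,\dots,V_L$, with $|V_0|=m$, $|V_L|=n$, and $d$ nodes in each hidden layer. A *mask* is a set of edges between consecutive layers. The weights $\theta=(w_{uv})$ on these edges form matrices $W_1,\dots,W_L$, and the network computes
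$$\phi(\theta)=W_1\cdots W_L\in\mathbb R^{m\times n}.$$
We write $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ for neighbourhoods, $e(A,B)$ for the number of edges from $A$ to $B$, and $\mathbf e_j$ for coordinate vectors.

For $u\in V_\ell$, let $f_u\in\mathbb R^m$ be column $u$ of $W_1\cdots W_\ell$, and let $b_u\in\mathbb R^n$ be row $u$ of $W_{\ell+1}\cdots W_L$. Empty products are identity matrices. Then
$$\partial\phi/\partial w_{uv}=f_ub_v^\top. \tag{1}$$

A mask is **benign** if, for every convex $C^2$ function $\mathcal L:\mathbb R^{m\times n}\to\mathbb R$, every local minimum of $\mathcal L\circ\phi$ is global. This includes the squared and cross-entropy losses on arbitrary data. A mask is **trapping** if, for every data matrix $X$ of full column rank $m$, there is a target $Y$ such that $\frac12\|Y-X\phi(\theta)\|_F^2$ has a local minimum that is not global.

The random mask contains each edge independently with probability $p$. We put $D=pd$. All statements about random masks assume
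$$L\ge2\text{ is fixed},\qquad n\le m\le d,\qquad d\to\infty,\qquad p^3d/\log d\to\infty. \tag{A}$$
The number $\varepsilon\in(0,1)$ is fixed, and *whp* means with probability tending to one. We call $p_c$ a **sharp threshold** if, for every $\varepsilon$ and subject to (A), the mask is whp benign for $p\ge(1+\varepsilon)p_c$ and whp trapping for $p\le(1-\varepsilon)p_c$.

We use three regularity properties, with a parameter $\rho>0$.

- **(R1)** Every node has $(1\pm\rho)D$ neighbours in each adjacent hidden layer.
- **(R2)** For each hidden layer, any two distinct nodes from its adjacent layers have $(1\pm\rho)pD$ common neighbours in it. Any three have at most $2p^2D$.
- **(R3)** Every node of $V_1$ has at most $(1+\rho)pm$ in-neighbours.

By Chernoff's inequality and a union bound, (R1) and (R2) hold whp for every fixed $\rho$. So does (R3) if $pm\gg\log d$.

### 2.2 Local Minima with Nonzero Residual

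All our positive results are proved by contradiction from the following setup. Suppose that a local minimizer has product $M$ and that $G=\nabla\mathcal L(M)\ne0$. If this is impossible, convexity shows that the mask is benign.

Let $\mathcal B$ be an open ball on which the minimizer is optimal, and put $\mathcal Z=\mathcal B\cap\phi^{-1}(M)$. Every point of $\mathcal Z$ is a local minimizer, so on $\mathcal Z$ we have
$$f_u^\top Gb_v=0\quad\text{for every edge }(u,v). \tag{2}$$

Choose $\theta^*\in\mathcal Z$ maximizing the sum of the ranks of all submatrices of $W_1$ and of $W_2\cdots W_L$. Ranks cannot drop under small perturbations. After replacing $\mathcal B$ by a small ball around $\theta^*$, we therefore have:

**(Z)** Every submatrix of $W_1$ and of $W_2\cdots W_L$ has constant rank on $\mathcal Z$.

Let $\mathcal F$ be the set of parameters having the same vectors $b_v$ as $\theta^*$. It is the affine space defined by the equations $\sum_vw_{uv}b_v=b_u$, and $\phi=M$ on it. Equation (2) is polynomial and holds on $\mathcal F\cap\mathcal B$, so it holds on all of $\mathcal F$. A *generic point* means a point of $\mathcal F\cap\mathcal B$ outside a proper algebraic subset of $\mathcal F$.

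For nonzero $z\in\mathbb R^m$, call a node $u$ **$z$-live** if $z^\top f_u$ does not vanish identically on $\mathcal F$. Some input is always $z$-live. Fix $i,k$ with $G_{ik}\ne0$, and put
$$\gamma=G\mathbf e_k,\qquad h_u=\gamma^\top f_u.$$
We call $\gamma$-live nodes **hot**. The input $i$ is hot. At a generic point, $h_u\neq0$ for every hot $u$.

**Lemma 1**

*(a) If $s$ is $z$-live and $\sum_{v\in\mathrm{Out}(s)}c_vb_v=0$, then every $v$ with $c_v\ne0$ is $z$-live. In particular, all but at most $n$ out-neighbours of $s$ are $z$-live.*

*(b) If $z=Gb_v\ne0$, then no in-neighbour of $v$ is $z$-live. In particular, no node of $\mathrm{In}(k)$ is hot.*

*(c) At a generic point, the vectors $f_v$, over all $v\in\mathrm{In}(k)$ having a hot in-neighbour, are linearly independent.*

Proof: For (a), adding $\tau c$ to the outgoing weights of $s$ preserves $\mathcal F$ and changes $f_v$ by $\tau c_vf_s$. The vectors $b_v$ that occur in no dependency are independent, so there are at most $n$ of them. Part (b) is (2).

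For (c), suppose that $\sum_{v\in\mathrm{In}(k)}c_vf_v=0$. For small $\tau$, adding $\tau c$ to the incoming weights of $k$ stays in $\mathcal Z$ and changes $b_v$ by $\tau c_v\mathbf e_k$. Equation (2) then gives $c_vh_u=0$ for every $u\in\mathrm{In}(v)$. □

**Theorem 1** *Under (A), if $p^2d\ge(1+\varepsilon)n$, then the mask is whp benign.*

Proof: By (R1) and Lemma 1(a), there is a hot node $s\in V_{L-2}$. By (R2), it has more than $n$ out-neighbours in $\mathrm{In}(k)$. One of them is hot, contradicting Lemma 1(b). □

### 2.3 Two-Layer Case

**Theorem 2** *Assume (A) and $L=2$. If $D\ge(1+\varepsilon)(m+n)$, then the mask is whp benign. If $n=o(m)$, then $\min\{m/d,\sqrt{n/d}\}$ is a sharp threshold.*

Proof: Work at $\theta^*$. Call an input-output pair $(a,j)$ *good* if
$$\mathbf e_j\in\mathrm{span}\{b_u:u\in\mathrm{Out}(a)\}\quad\text{and}\quad \mathbf e_a\in\mathrm{span}\{f_u:u\in\mathrm{In}(j)\}.$$
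By (2), $G$ vanishes on good pairs. Thus the set $\Omega$ of all other pairs is nonempty. Put $\Omega_a=\{j:(a,j)\in\Omega\}$ and $\Omega^j=\{a:(a,j)\in\Omega\}$. Let $\mathcal K_a$ be the left kernel of $W_2[\mathrm{Out}(a),\Omega_a]$, and let $\mathcal K^j$ be the kernel of $W_1[\Omega^j,\mathrm{In}(j)]$. Extend their vectors by zero to $\mathbb R^d$.

We claim that $\mathcal K_a\perp\mathcal K^j$ for $(a,j)\in\Omega$. By symmetry, assume that the first condition for a good pair fails. Take $c\in\mathcal K^j$ and replace $W_2$ by $W_2'=W_2+\tau c\,\mathbf e_j^\top$. The product changes only at good pairs $(a',j)$. For each of them there is a vector $\lambda$ supported on $\mathrm{Out}(a')$ with $\lambda^\top W_2=\mathbf e_j^\top$, so
$$\lambda^\top W_2'=(1+\tau\lambda^\top c)\,\mathbf e_j^\top.$$
Adding an $O(\tau)$ multiple of $\lambda$ to row $a'$ of $W_1$ restores that entry. For small $\tau$, we obtain a point of $\mathcal Z$ with second layer $W_2'$.

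The vector $\mathbf e_j$ is not in the row space of $W_2[\mathrm{Out}(a),\Omega_a]$. Indeed, $\mathrm{span}\{b_u:u\in\mathrm{Out}(a)\}$ contains every $\mathbf e_{j'}$ with $j'\notin\Omega_a$, but does not contain $\mathbf e_j$. If $c$ were not orthogonal to $\mathcal K_a$, its restriction to $\mathrm{Out}(a)$ would also lie outside the column space. The update would then increase the rank of this submatrix, contrary to (Z). This proves the claim.

Let $P_a\subset\mathrm{Out}(a)$ index a row basis of $W_2[\mathrm{Out}(a),\Omega_a]$. Then $|P_a|\le|\Omega_a|$, and $\mathcal K_a$ projects onto $\mathbb R^{\mathrm{Out}(a)\setminus P_a}$. Define $P^j$ symmetrically. For $(a,j)\in\Omega$ and $S=\mathrm{Out}(a)\cap\mathrm{In}(j)$, the projections of the two kernels to $\mathbb R^S$ are orthogonal. Hence $|S\setminus P_a|+|S\setminus P^j|\le|S|$, that is,
$$|S|\le|S\cap P_a|+|S\cap P^j|.$$
Summing over $\Omega$ and using (R2) gives
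$$(1-\rho)pD|\Omega|\le\sum_ae(P_a,\Omega_a)+\sum_je(\Omega^j,P^j). \tag{3}$$

Whp, for every $s\ge1$, any two sets of at most $s$ nodes in consecutive layers are joined by at most $(1+\rho)ps^2+O_\rho(s\log d)$ edges. This follows by a union bound from
$$\Pr[\mathrm{Bin}(s^2,p)\ge(1+\rho)ps^2+t]\le(1+\rho)^{-t}.$$
Thus (3) implies $(1-\rho)pD\le(1+\rho)p(m+n)+O_\rho(\log d)$. Since $pD\gg\log d$, this is a contradiction for small $\rho$.

The threshold follows by combining this result with Theorem 1 and Theorem 3(a) below. □

## 3 Bad Local Minima below the Threshold

We first reduce the construction of a trap to a property of $\phi$.

**Lemma 2** *Let $M^\circ=\phi(\theta^\circ)$ and $\Delta=\phi(\theta)-M^\circ$. Suppose that $\Delta_{ik}=O(\|\Delta\|_F^2)$ for $\theta$ near $\theta^\circ$, and that $M^\circ+s\,\mathbf e_i\mathbf e_k^\top$ lies in the closure of the image of $\phi$ for every $s>0$. Then the mask is trapping.*

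Proof: Given $X$, take $Y=X\big(M^\circ+\tau(X^\top X)^{-1}\mathbf e_i\mathbf e_k^\top\big)$. The loss at $\theta$ minus the loss at $\theta^\circ$ equals
$$\tfrac12\|X\Delta\|_F^2-\tau\Delta_{ik}.$$
For small $\tau>0$, this is nonnegative near $\theta^\circ$. It is negative at $\Delta=s\,\mathbf e_i\mathbf e_k^\top$ for sufficiently small $s>0$. □

**Theorem 3** *Under (A), the mask is whp trapping in each of the following cases:*

*(a) $L=2$, $n=o(d)$ and $D\le(1-\varepsilon)\min\{m,\sqrt{nd}\}$;*

*(b) $L\ge3$, $D=o(m)$, $pD=o(n)$ and $(L-2)D^2+pmD\le(1-\varepsilon)mn$;*

*(c) $L\ge3$, $n=o(d)$ and $D\le(1-\varepsilon)n$.*

In every case, $p\to0$ and eventually $pD\le n$. Hence $pm\ge pn\ge p^3d\gg\log d$. Fix an input $i$ and an output $k$.

For (a), put $T=\mathrm{Out}(i)\cap\mathrm{In}(k)$. For (b), put $T=\mathrm{In}(k)$. We will choose vertex-disjoint paths
$$t_0\to t_1\to\dots\to t_{L-1}=t\qquad(t\in T),$$
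starting at inputs other than $i$. The inputs and hidden nodes outside these paths form the **bulk**. A **cut edge** goes from a bulk node to a path node or to an output.

Define $\theta^\circ$ as follows. The path edges have weight one. The outgoing weights of $t\in T$ form a vector $b_t$ with zero $k$-th entry. The weights between bulk nodes remain to be chosen. All other weights are zero. Thus $M^\circ=\sum_{t\in T}\mathbf e_{t_0}b_t^\top$.

**Lemma 3** *In cases (a) and (b), whp the paths and weights can be chosen so that:*

*(i) at $\theta^\circ$, the matrices $f_ub_v^\top$, over all cut edges $(u,v)$, are linearly independent;*

*(ii) $(i,t_1)$ is an edge for some $t\in T$, and every output other than $k$ can be reached from $i$ through the bulk.*

The proof is in Appendix A.

Proof of Theorem 3: Consider (a) and (b), and let $x$ be the vector of cut weights. The rows of $\phi$ indexed by bulk inputs vanish whenever $x=0$. They can therefore be written as $A(\theta)x$, with $A$ continuous. By (1) and Lemma 3(i), $A(\theta^\circ)$ is injective. Hence $\|x\|=O(\|\Delta\|_F)$ near $\theta^\circ$.

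Next,
$$\Delta\mathbf e_k=\sum_{t\in T}w_{tk}f_t+O(\|x\|),$$
and the $f_t$ are close to distinct coordinate vectors. Thus $w_{tk}=O(\|\Delta\|_F)$ for $t\in T$. Every path from $i$ to $k$ first uses a cut edge and later uses an edge $(t,k)$ with $t\in T$. Consequently $\Delta_{ik}=O(\|\Delta\|_F^2)$.

For the second hypothesis of Lemma 2, take $t$ as in Lemma 3(ii), and set $w_{it_1}=\alpha$ and $w_{tk}=s/\alpha$. This adds
$$\alpha\,\mathbf e_ib_t^\top+s\,\mathbf e_i\mathbf e_k^\top+(s/\alpha)\,\mathbf e_{t_0}\mathbf e_k^\top$$
to the product. Choose a bulk tree rooted at $i$ that contains an in-neighbour of every output other than $k$. Reset the bulk weights to one on this tree and zero elsewhere. Edges from the tree to the outputs can now cancel the first term. Let $\alpha\to\infty$.

For (c), reveal $\mathrm{Out}(i)$ and $\mathrm{In}(k)$. Whp both have size at most $(1-\varepsilon/2)n$. Greedily grow disjoint paths backward from all nodes of $\mathrm{In}(k)$ to the inputs, avoiding $i$ and $\mathrm{Out}(i)$. Then grow disjoint paths forward from all nodes of $\mathrm{Out}(i)$ to the outputs, avoiding $k$ and the first family. Each step has at least $\varepsilon n/4$ unrevealed candidate edges, so all steps succeed whp.

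Give these paths weight one and all other edges weight zero. Then $M^\circ=0$. The vectors $b_u$, $u\in\mathrm{Out}(i)$, are distinct coordinate vectors, as are the vectors $f_v$, $v\in\mathrm{In}(k)$. Near this point, row $i$ and column $k$ of $\Delta$ therefore show that all weights leaving $i$ or entering $k$ are $O(\|\Delta\|_F)$. Again $\Delta_{ik}=O(\|\Delta\|_F^2)$. By (R1) and (R2) there is a path from $i$ to $k$, and this path alone represents $s\,\mathbf e_i\mathbf e_k^\top$. Lemma 2 applies. □

These traps can occur even when the network represents every matrix. Suppose that (A) holds, $D\ge2n$ and $pD\le n$. For each input $a$, the same greedy procedure whp finds disjoint paths backward from all $n$ outputs into $\mathrm{Out}(a)$. For generic $W_2,\dots,W_L$, the vectors $b_u$, $u\in\mathrm{Out}(a)$, then span $\mathbb R^n$ for every $a$. Varying $W_1$ shows that $\phi$ is onto.

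## 4 Landscape of Deep Randomly Pruned Networks

### 4.1 A Deterministic Criterion

**Theorem 4** *For every $\varepsilon>0$ there is $K=K(\varepsilon)$ with the following property. Let $L\ge3$, and let a mask satisfy (R1)–(R3) with $\rho=1/K$. Suppose that*
$$p\le1/K,\qquad p^3d\ge K,\qquad d\ge Km,\qquad D\ge K\max\{n,\log(Ld)\}.$$
*If $(L-2)D^2\ge(1+\varepsilon)mn$, then the mask is benign.*

We will show that a nonzero residual forces each of the $L-2$ hidden-to-hidden layers to contribute nearly $D^2$ to the rank of the Jacobian of $\phi$. That rank is at most $mn$.

Two facts about a finite family $B$ of vectors are needed. The first is the matroid union theorem of Edmonds and Nash-Williams (Schrijver, 2003, Chapter 42). It states that the largest subfamily that is a union of $q$ independent subfamilies has size
$$\min_{B'\subset B}\big(|B\setminus B'|+q\operatorname{rank}B'\big). \tag{4}$$
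The second is proved in Appendix B.

**Lemma 4** *Let $B$ be a union of $q$ linearly independent families of real vectors. Let $(A_u)$ be a finite collection of subfamilies such that every pair of distinct members of $B$ lies in at most $\lambda$ of them. Then*
$$\sum_u\big(|A_u|-\operatorname{rank}A_u\big)\le2q\lambda|B|.$$

Proof of Theorem 4: We use the setup of Section 2.2. Choose $\delta>0$ small in terms of $\varepsilon$, and then $K$ large in terms of $\delta$. Constants in $O(\delta)$ are absolute.

**Step 1: Most edges can be varied within $\mathcal F$.** For a set $R$ of hidden nodes and $s\in V_0\cup\dots\cup V_{L-2}$, define
$$U_s=\mathrm{span}\{b_v:v\in\mathrm{Out}(s)\cap R\},\qquad \mathrm{Fr}(s)=\{u\in\mathrm{Out}(s)\setminus R:b_u\in U_s\}.$$
Put $\eta=\delta^2/24$. We claim that $R$ can be chosen so that $|\mathrm{Out}(s)\setminus\mathrm{Fr}(s)|\le3\eta D$ for all $s$.

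We use the sampling argument of Karger et al. (1995). Put each hidden node in $R$ independently with probability $\eta$. Reveal membership in $R$ one node of $\mathrm{Out}(s)$ at a time. Call a step *open* if its vector is outside the span of the vectors already selected. Every node of $\mathrm{Out}(s)\setminus(R\cup\mathrm{Fr}(s))$ comes from an open step, and at most $n$ open steps select their node. The probability of more than $\eta D$ open steps is therefore at most
$$\Pr[\mathrm{Bin}(\lceil\eta D\rceil,\eta)\le n]\le e^{-\eta^2D/8}.$$
Also $|\mathrm{Out}(s)\cap R|\le2\eta D$, except with probability $e^{-\Omega(\eta D)}$. A union bound proves the claim. Fix such an $R$.

Let $s\in V_{\ell-1}$ and $B\subset V_{\ell+1}$. By Cauchy–Schwarz and (R2),
$$e(\mathrm{Out}(s)\setminus\mathrm{Fr}(s),B)^2\le3\eta D\big(2pD|B|+2p^2D|B|^2\big)\le\tfrac{\delta^2}{4}D^2(p|B|+1)^2.$$
Since $e(\mathrm{Out}(s),B)\ge(1-\rho)pD|B|$, we obtain
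$$e(\mathrm{Fr}(s),B)\ge(1-\delta)pD|B|-D. \tag{5}$$
Say that $s$ *misses* $v\in V_{\ell+1}$ if $\mathrm{Fr}(s)\cap\mathrm{In}(v)=\emptyset$. By (5), $s$ misses at most $2/p$ nodes. By Lemma 1(a), if $s$ is $z$-live, so is every node of $\mathrm{Fr}(s)$. In particular, every hidden layer contains a $z$-live node.

**Step 2: A consequence of the second-order condition.** Let $N$ consist of the nodes $v\in V_3\cup\dots\cup V_{L-1}$ with $Gb_v\ne0$. For $v\in N\cap V_\ell$, choose a $(Gb_v)$-live node $g\in V_{\ell-3}$. By Lemma 1(b), each of the at least $D/2$ nodes in $\mathrm{Fr}(g)$ misses $v$. Double counting gives
$$|N\cap V_\ell|\le\frac{2d/p}{D/2}=\frac4{p^2}\le\delta D.$$

Let $E_1$ be the set of first-layer edges ending in $R$. For $2\le\ell\le L-1$, let $E_\ell$ be the set of edges from $V_{\ell-1}\setminus R$ to $V_\ell\setminus N$. Write $E_{\le\ell}=E_1\cup\dots\cup E_\ell$.

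For $v\in V_\ell$ with $\ell\le L-1$, let $\beta_v$ be row $v$ of $W_{\ell+1}\cdots W_{L-1}$, restricted to the columns $\mathrm{In}(k)$. On vectors $x$ supported on $E_{\le L-1}$, define
$$Jx=\sum x_{uv}f_ub_v^\top,\qquad Hx=\sum x_{uv}h_u\beta_v.$$
These are the derivatives of $\phi$ and of $(h_v)_{v\in\mathrm{In}(k)}$ in direction $x$. We claim that $\ker J\subset\ker H$ throughout $\mathcal F\cap\mathcal B$.

The second derivative of $\langle G,\phi\rangle$ in direction $x$ is a sum over pairs of edges of $E_{\le L-1}$ lying on a common path. Each term contains $Gb_v$, where $v$ is the head of the later edge. No edge of $E_2$ follows an edge of $E_1$. Thus $v$ lies in a layer of index at least three and outside $N$, and the term is zero.

If $Jx=0$, the Hessian $Q$ of $\mathcal L\circ\phi$ consequently satisfies $Q(x,x)=0$. It is positive semidefinite, so $Q(x,y)=0$ for every $y$. When $y$ is the coordinate direction of an edge $(v,k)$, this reads $(Hx)_v=0$. The claim follows.

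**Step 3: Differentiating this condition.** Fix a generic point $\theta$, at which also $J$ has its maximal rank on $\mathcal F$. Near $\theta$ in $\mathcal F$, the linear map $\Lambda=HJ^+$ depends smoothly on the parameters and satisfies $\Lambda J=H$. Here $J^+$ is the pseudoinverse.

Let $1\le\ell\le L-2$, and let $s\in V_{\ell-1}$ be hot. Define
$$z^s_v=\Lambda(f_sb_v^\top)-h_s\beta_v\qquad(v\in V_{\ell+1}).$$
We claim that, for every $u\in\mathrm{Fr}(s)$,
$$\sum_vx_{uv}z_v^s=0\qquad\text{whenever }x\in\ker J\text{ is supported on }E_{\le\ell+1}. \tag{6}$$

Increase $w_{su}$ at unit speed, compensating on the edges from $s$ to $R$ so as to remain in $\mathcal F$. Then $\dot f_u=f_s$. The other vectors $f$ in $V_\ell\setminus R$, and all those in earlier layers, are constant.

All vectors $\beta$ are constant too. Among layers of index at least $\ell-1$, only $\beta_s$ could change. But
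$$\sum_{t\in V_{\ell-1}}h_t\beta_t=(h_v)_{v\in\mathrm{In}(k)}=0$$
along the motion, and $h_s\ne0$. So $\beta_s$ is constant, and hence so are the earlier vectors $\beta$. Now differentiate $\Lambda Jx=Hx$ at $\theta$ with $x$ fixed. Since $Jx=0$, we get $\Lambda\dot Jx=\dot Hx$, which is (6).

A hot node of $V_{L-3}$ misses at most $2/p$ nodes. By Lemma 1(c), the matrix with columns $f_v$, $v\in\mathrm{In}(k)$, therefore has rank at least $(1-\delta)D$. It equals $\sum_{v\in V_{\ell+1}}f_v\beta_v^\top$, so the family $(\beta_v)_{v\in V_{\ell+1}}$ has at least that rank. The family $(\Lambda(f_sb_v^\top))_v$ has rank at most $n\le\delta D$. After discarding $N$, we can thus choose
$$C_s\subset V_{\ell+1}\setminus N,\qquad |C_s|\ge(1-3\delta)D,$$
such that $(z_v^s)_{v\in C_s}$ is linearly independent.

**Step 4: The later layers.** Let $r_\ell$ be the rank of $J$ restricted to $E_{\le\ell}$. For $2\le\ell\le L-2$, choose a hot $g\in V_{\ell-2}$. All nodes of $\mathrm{Fr}(g)$ are hot. For each $u$ belonging to $\mathrm{Fr}(s)$ for some $s\in\mathrm{Fr}(g)$, choose such an $s$ maximizing $|\mathrm{Out}(u)\cap C_s|$. Mark the edges from $u$ to $C_s$.

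By (6), a vector in $\ker J$ supported on $E_{\le\ell}$ and the marked edges vanishes on the marked edges. So $r_{\ell+1}-r_\ell$ is at least their number. Each $u$ has at most $(1+\rho)pD$ in-neighbours in $\mathrm{Out}(g)$. Using (5), we get
$$r_{\ell+1}-r_\ell\ge\frac1{(1+\rho)pD}\sum_{s\in\mathrm{Fr}(g)}e(\mathrm{Fr}(s),C_s)\ge(1-O(\delta))D^2. \tag{7}$$

**Step 5: The first two layers.** We now prove $r_2\ge(1-O(\delta))D^2$. A separate argument is needed because only one input may be hot.

For $B\subset V_2$, let $\operatorname{rk}B$ be the rank of $(b_v)_{v\in B}$. For an input $a$, let $\operatorname{rk}_aB$ be its rank modulo $U_a$. For $x$ supported on the edges of $E_2$ ending in $B$, put $y_u=\sum_vx_{uv}b_v$ and
$$\bar J_Bx=\Big(\sum_uw_{au}y_u\bmod U_a\Big)_{a\in V_0}.$$
The image of $J$ on $E_1$ consists exactly of the matrices whose row $a$ lies in $U_a$ for every $a$. The map $\bar J_B$ is $J$ modulo this image. Hence
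$$r_2\ge\sum_a\dim U_a+\operatorname{rank}\bar J_B,\qquad \operatorname{rank}\bar J_B\le\sum_a\operatorname{rk}_aB. \tag{8}$$

Every $x\in\ker\bar J_B$ extends, by entries on $E_1$, to a vector $x'\in\ker J$. No path contains two edges of $E_{\le2}$, so $\theta+\tau x'\in\mathcal Z$ for small $\tau$. This motion fixes $b_v$ for $v\in V_1\cap R$ and replaces $b_u$ by $b_u+\tau y_u$ for $u\in V_1\setminus R$. Apply (Z) to the rows $(\mathrm{Out}(a)\cap R)\cup\{u\}$ of $W_2\cdots W_L$. It gives
$$y_u\in U_a\quad\text{whenever }u\in\mathrm{Fr}(a).$$
For different $u$, these conditions involve disjoint coordinates of $x$. Choosing the best $a$ for each $u$ and using (R3), we obtain
$$\operatorname{rank}\bar J_B\ge\frac1{(1+\rho)pm}\sum_a\sum_{u\in\mathrm{Fr}(a)}\operatorname{rk}_a(\mathrm{Out}(u)\cap B). \tag{9}$$

Put $q=\lceil(1+5\delta)m/D\rceil$. Then $pq\le2m/d+p\le\delta/4$. Let $\psi_a(B)$ be the largest size of a subset of $B$ that is a union of $q$ sets independent modulo $U_a$. Apply (5) and Lemma 4 to such a subset, with $\lambda=2p^2D$ from (R2). The inner sum in (9) is at least $(1-\delta-4pq)pD\,\psi_a(B)-D$. Therefore
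$$\operatorname{rank}\bar J_B\ge(1-3\delta)\frac Dm\sum_a\psi_a(B)-d\ge\frac{1+\delta}{q}\sum_a\psi_a(B)-d. \tag{10}$$

Let $C=C_i$, and choose $B\subset C$ maximizing $|B|-q\operatorname{rk}B$. For every $B'\subset B$,
$$|B\setminus B'|\ge q(\operatorname{rk}B-\operatorname{rk}B')\ge q(\operatorname{rk}_aB-\operatorname{rk}_aB').$$
By (4), $\psi_a(B)\ge q\operatorname{rk}_aB$. Comparing (8) and (10) now gives $\operatorname{rank}\bar J_B\le d/\delta$.

On the other hand, (6) with $s=i$ shows that every vector in $\ker\bar J_B$ vanishes on the edges from $\mathrm{Fr}(i)$ to $B$. By (5),
$$(1-\delta)pD|B|-D\le d/\delta.$$
Thus $|B|\le4/(\delta p^2)\le\delta D$. The choice of $B$ implies
$$|B'|\le q\operatorname{rk}B'+\delta D\qquad\text{for every }B'\subset C. \tag{11}$$

Since $\operatorname{rk}_aB'\ge\operatorname{rk}B'-\dim U_a$, equations (4) and (11) give
$$\psi_a(C)\ge|C|-\delta D-q\dim U_a.$$
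Apply (8) and (10) to $C$, discarding the factor $1+\delta$. The terms $\dim U_a$ cancel, leaving
$$r_2\ge(1-4\delta)\frac{mD}{q}-d.$$
Finally, (11) with $B'=C$ gives $q\ge(1-4\delta)D/n\ge K/2$. The rounding in $q$ is therefore negligible: $q\le(1+O(\delta))m/D$. Also $d=D^2/(p^2d)\le\delta D^2$. Hence $r_2\ge(1-O(\delta))D^2$.

Adding the $L-3$ increments in (7), we conclude that
$$mn\ge r_{L-1}\ge(1-O(\delta))(L-2)D^2.$$
For small $\delta$, this contradicts the hypothesis. □

### 4.2 The Thresholds

**Theorem 5** *Assume (A) and $L\ge3$, and put $p_L=\frac1d\sqrt{mn/(L-2)}$.*

*(a) If $n=o(m)$ and $m=o(d)$, then $p_L$ is a sharp threshold.*

*(b) For all shapes allowed by (A), the mask is whp benign if $p/p_L\to\infty$, and whp trapping if $p/p_L\to0$.*

*(c) If $m/n\to1$ and $n=o(d)$, then $n/d$ is a sharp threshold.*

Proof: For the positive statements in (a) and (b), Theorem 1 allows us to assume $p^2d<2n$, passing to subsequences if necessary. Then $pm\ge pn>p^3d/2\gg\log d$, so (R3) holds whp. In both cases $D\gg n$ and $d\gg m$; in (b), this follows from $mn\ll D^2<2nd$. Also $p^2<2n/d\to0$. Theorem 4 applies.

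For the negative statements in (a) and (b), we have $D=o(m)$ and $pD=D^2/d=o(n)$. In particular, $pmD=o(mn)$. Theorem 3(b) applies.

The negative statement in (c) is Theorem 3(c). For the positive one, we may assume $D\ge(1+\varepsilon/2)m$. By (R1) and Lemma 1(a), at least $cD$ nodes of $V_{L-2}$ are hot, for some $c=c(\varepsilon)>0$. By Lemma 1(c), after decreasing $c$ if necessary, at least $cD$ nodes of $\mathrm{In}(k)$ have no hot in-neighbour. Thus there are sets of size $s=\lceil cD\rceil$ in $V_{L-2}$ and $V_{L-1}$ with no edge between them. The probability that any such sets exist is at most $d^{2s}(1-p)^{s^2}\to0$. □

The threshold $p_L$ itself lies in the range (A) precisely when $(mn)^{3/2}\gg d^2\log d$. The example in the introduction satisfies this condition.

## 5 Discussion

Under (A), we have located the density at which random pruning introduces spurious local minima. The constant is exact in three regimes, and for depth at least three the order is determined for all shapes. When $n\ll m\ll d$, a third layer lowers the critical density by an unbounded factor, and every further layer lowers it again.

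Our notion of a benign mask quantifies over all targets, as the dense theory does. The bad minima below the threshold use specially chosen targets. We do not claim that they survive generic perturbations of the data, or that gradient descent is likely to reach them. Likewise, the positive results concern local minima and do not prove convergence of an algorithm. The exact constants when $m/n$ tends to a finite limit greater than one, the deep case with $d$ comparable to $m$, and densities outside (A) remain open.

## References

Anonymous. On the landscape of sparse linear networks. Manuscript under double-blind review, 2020.

P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2(1):53–58, 1989.

B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. In *STOC*, 2011.

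F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134, 1998.

U. Evci, F. Pedregosa, A. Gomez, and E. Elsen. The difficulty of training sparse neural networks. arXiv:1906.10732, 2019.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4), 2002.

A. Gadhikar, S. Mukherjee, and R. Burkholz. Why random pruning is all we need to start sparse. In *ICML*, 2023.

D. Karger, P. Klein, and R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM*, 42(2), 1995.

K. Kawaguchi. Deep learning without poor local minima. In *NeurIPS*, 2016.

T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. In *ICML*, 2018.

Q.-T. Le, E. Riccietti, and R. Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. *SIAM Journal on Matrix Analysis and Applications*, 44(2), 2023.

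D. Lin, R. Sun, and Z. Zhang. On the landscape of one-hidden-layer sparse networks and beyond. arXiv:2009.07439, 2020.

S. Liu et al. The unreasonable effectiveness of random pruning: Return of the most naive baseline for sparse training. In *ICLR*, 2022.

H. Lu and K. Kawaguchi. Depth creates no bad local minima. arXiv:1702.08580, 2017.

A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

M. Trager, K. Kohn, and J. Bruna. Pure and spurious critical points: A geometric study of linear networks. In *ICLR*, 2020.

L. Zhang. Depth creates no more spurious local minima. arXiv:1901.09827, 2019.

## A Missing Proof for Section 3

Proof of Lemma 3: Cases (a) and (b) refer to Theorem 3. We reveal the mask in stages, keeping the edges into hidden bulk nodes until the end. Put $\eta=\varepsilon/10$.

**The paths.** Reveal $\mathrm{In}(k)$, and also $\mathrm{Out}(i)$ in case (a). Whp, $|T|=(1+o(1))pD$ in case (a) and $|T|=(1+o(1))D$ in case (b). In both cases $|T|=o(m)$.

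For $\ell=L-1,\dots,1$, reveal the sets $\mathrm{In}(t_\ell)$ one at a time, and choose an unused $t_{\ell-1}\ne i$ from each. Each choice fails with probability at most $(1-p)^{m/2}$, so all succeed whp.

For $u\in V_{\ell-1}$, put $T_u=\{t\in T:u\in\mathrm{In}(t_\ell)\}$. In case (b), its size has distribution $\mathrm{Bin}(|T|,p)$, so whp $1\le|T_u|\le2pD$ for all $u$. In case (a), $T_i=T\neq\emptyset$. This proves the first assertion of (ii).

**The vectors $b_t$.** Split the outputs other than $k$ into $O_1$ and $O_2$, with $n_2=|O_2|=\lceil\eta n\rceil$. Put
$$q=\left\lceil\frac{|T|}{(1-3\eta)n}\right\rceil,\qquad q'=\left\lceil\frac{12|T|}{n_2}\right\rceil.$$
Process $t\in T$ in turn, revealing its remaining outgoing edges. Choose an out-neighbour $\sigma(t)\in O_1$ that has been chosen fewer than $q$ times. In case (b), also choose a uniformly random six-element set $S_t$ among its out-neighbours in $O_2$ that have been chosen fewer than $q'$ times. In case (a), put $S_t=\emptyset$ and note that $q=1$.

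At every step, at least $\eta n$ outputs of $O_1$ and $n_2/2$ outputs of $O_2$ are available. Since $pn\gg\log d$, all choices succeed whp.

In case (b), given the earlier choices, $S_t$ lies in a prescribed $j$-element set with probability at most $(2j/n_2)^6$, by symmetry. For fixed $u$, the probability that $(S_t)_{t\in T_u}$ violates Hall's condition is thus at most
$$\sum_{j=1}^{|T_u|}\binom{|T_u|}{j}\binom{n_2}{j}\Big(\frac{2j}{n_2}\Big)^{6j}\le\sum_{j=1}^{|T_u|}\Big(\frac j{n_2}\Big)^{4j}=O(n^{-4}),$$
where we used $|T_u|\le2pD=o(n)$. Since $n\ge p^2d\ge d^{1/3}$, whp every such family has distinct representatives.

Choose each $b_t$ generically with support $\{\sigma(t)\}\cup S_t$. In case (b), the restrictions of $(b_t)_{t\in T_u}$ to $O_2$ are then independent for every $u$.

**The bulk weights.** Reveal the remaining edges into the outputs. Call a cut edge $(u,t_\ell)$ *colliding* if some $t'\in T_u\setminus\{t\}$ has $\sigma(t')=\sigma(t)$. There are no colliding edges in case (a).

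For each output $j$, let $A_j$ consist of its bulk in-neighbours, together with:

- for $j\in O_1$, the tails of the cut edges entering paths with $\sigma(t)=j$;
- for $j\in O_2$, the tails of the colliding edges entering paths with $j\in S_t$.

By (R1), (R3) and the hypotheses of Theorem 3, whp every $j\in O_1$ satisfies
$$|A_j|\le(1+o(1))\big(D+q((L-2)D+pm)\big)\le(1-\varepsilon/2)m.$$
In case (a), the other sets have size at most $(1+o(1))D$. In case (b), whp any two nodes of the same hidden layer have at most $2pD$ common in-neighbours. Each path therefore receives at most $2LqpD$ colliding edges. For $j\notin O_1$, this gives
$$|A_j|\le2D+2Lqq'pD=O\Big(D+\frac{pD}{n}\cdot\frac{D^2}{n}\Big)=o(m).$$
So whp $|A_j|\le(1-\varepsilon/2)m$ for all $j$. This event depends only on the edges revealed so far.

The edges into hidden bulk nodes remain unrevealed, apart from those leaving $i$ in case (a). Fix $j$, and grow disjoint bulk paths backward from the nodes of $A_j$ to the inputs, layer by layer. At each step choose an unused node outside $A_j\cup\{i\}$. Inputs in $A_j$ use trivial paths. There are always at least $\varepsilon m/4$ candidates, so the failure probability is at most $Lm(1-p)^{\varepsilon m/4}$. By a union bound, such paths whp exist for every $j$.

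Giving the paths for $j$ weight one, and all other bulk edges weight zero, makes $(f_u)_{u\in A_j}$ distinct coordinate vectors. Linear independence is a Zariski-open condition. Generic bulk weights therefore make $(f_u)_{u\in A_j}$ independent for all $j$ simultaneously.

**Independence of the cut.** Suppose that $\sum x_{uv}f_ub_v^\top=0$, with the sum over cut edges. Put $y_u=\sum_vx_{uv}b_v$, and recall that $b_{t_\ell}=b_t$. Column $j$ of the relation is
$$\sum_u(y_u)_jf_u=0.$$
For $j\in O_1\cup\{k\}$, only nodes of $A_j$ can contribute. Hence $(y_u)_j=0$ for all $u$. This forces $x$ to vanish on every noncolliding edge entering a path.

For $j\in O_2$, it now follows that only nodes of $A_j$ can contribute. Thus $y_u=0$ for all $u$. The independence of $(b_t)_{t\in T_u}$ forces $x$ to vanish on the colliding edges. For bulk $u\in V_{L-1}$, the entries of $y_u$ are precisely the values $x_{uj}$, which therefore vanish too. This proves (i).

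**Reachability.** In case (a), (R2) and $p\to0$ show that $(\mathrm{Out}(i)\cap\mathrm{In}(j))\setminus\mathrm{In}(k)$ is nonempty for every $j\ne k$.

In case (b), the bulk edges are independent and each hidden layer contains $(1-o(1))d$ bulk nodes. Whp, $i$ has at least $D/2$ bulk out-neighbours, every bulk node of $V_2$ has an in-neighbour among them, and every later bulk node has a bulk in-neighbour. By (R1) and (R2), every output $j\ne k$ also has a bulk in-neighbour. This completes (ii). □

## B Missing Proof for Section 4

The argument combines the scaling of Barthe (1998) and Forster (2002) with a second-moment rank estimate of the kind used for design matrices by Barak et al. (2011).

Proof of Lemma 4: We may assume that $B$ is nonempty. Write its vectors as $(z_t)_{t\in B}$, in coordinates on their span. Extend the $q$ independent subfamilies to bases $B_1,\dots,B_q\subset B$, and put $c_t=|\{j:t\in B_j\}|/q\ge1/q$. For $s\in\mathbb R^B$, define
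$$S(s)=\sum_te^{s_t}z_tz_t^\top,\qquad \Phi(s)=\log\det S(s)-\sum_tc_ts_t.$$
By Cauchy–Binet, $\log\det S(s)-\sum_{t\in B_j}s_t$ is bounded below for each $j$. Averaging over $j$ shows that $\Phi$ is bounded below. Hence there is a point $s$ with $\|\nabla\Phi(s)\|_\infty\le1/(2q)$.

At this point, the matrix
$$P_{tt'}=e^{(s_t+s_{t'})/2}z_t^\top S(s)^{-1}z_{t'}$$
is an orthogonal projection, and $P_{tt}=c_t+\partial_t\Phi\ge1/(2q)$. Put $\Gamma_{tt'}=P_{tt'}/\sqrt{P_{tt}P_{t't'}}$. This is the Gram matrix of nonzero multiples of the $z_t$ in a positive definite inner product. It has unit diagonal, and
$$\sum_{t'}\Gamma_{tt'}^2\le\frac{2q}{P_{tt}}\sum_{t'}P_{tt'}^2=2q.$$

For $A\subset B$, the principal submatrix $\Gamma_A$ has $|A|-\operatorname{rank}A$ zero eigenvalues. Therefore
$$|A|-\operatorname{rank}A\le\|\Gamma_A-I\|_F^2=\sum_{t\ne t'\in A}\Gamma_{tt'}^2.$$
Summing over the sets $A_u$ counts each ordered pair at most $\lambda$ times, and gives the bound $2q\lambda|B|$. □
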